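\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof that One-in-Two Matching is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-in-Two Matching asks for a permutation, supported on the non-zero
entries of a given matrix, that fixes exactly one index in each pair
$\{2i-1,2i\}$. Caracciolo, Fichera and Sportiello proved it NP-complete
by encoding a SAT or NAE-SAT formula with $L$ occurrences of literals
in a matrix of dimension $4L$.

We give a simpler reduction from SAT, in which a variable is a pair of
directed cycles and a clause is a vertex reached by a detour. Its
verification needs no case analysis. For a formula with $m$ non-empty
clauses the dimension is at most $2L+2m\le 4L$, and at most $4L$
off-diagonal entries are non-zero. We also recover the bound $4L$ on
the dimension for NAE-SAT, and the linear reduction from SAT to
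3-Dimensional Matching.
\end{abstract}

\noindent{\it ACM-class: F.2.2}

\section{Introduction}
\label{sec.intro}

A perfect matching of a bipartite graph, if there is one, can be found
in polynomial time. Boolean Satisfiability (SAT), the problem of making
at least one literal true in each of a list of clauses, is
NP-complete~\cite{Cook}. To show that a side condition makes matching
NP-hard, it is therefore enough to translate formulas into matching
instances with that condition. We measure a formula by its number $m$
of clauses, always supposed non-empty, and its number $L$ of
occurrences of literals. Thus $L$ counts the edges of the \emph{factor
graph}, which joins each clause to its variables. A reduction is
\emph{linear} if its output has size $O(L)$, a matrix being given by
its dimension and the list of its non-zero entries.

\subsection{Motivations and earlier work}

Caracciolo, Fichera and Sportiello~\cite{CFS} introduced One-in-Two
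Matching, and proved it NP-complete by a linear reduction. They use two
pairs of indices for each occurrence of a literal. A chain of
implications makes the copies of a variable agree. A clause of length
$k$ is tested by a $2k\times 2k$ matrix built around a distinguished
literal, which is checked on three families of minors and conjugated by
transpositions when literals are negated.

Our purpose is to remove this machinery. We use one pair of indices for
each occurrence and one for each clause. Two consecutive copies of a
variable agree because of a single matrix entry, and a true literal of
a clause is read from a single entry of the matching. Lengths of
clauses and signs of literals give rise to no separate cases. The only
result we assume is the NP-completeness of SAT.

Hardness of matching under other side conditions is proved
in~\cite{IRT,DPSW}. Closer to our problem, and earlier
than~\cite{CFS}, is a theorem of Gutin and Yeo~\cite{GY}: given a
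digraph whose vertices are partitioned into classes of size at most
two, it is NP-complete to decide whether some 1-regular subdigraph
contains exactly one vertex of each class. If every singleton class is
completed by an isolated vertex, this becomes One-in-Two Matching in
the form of section~\ref{ssec.def}. So NP-completeness itself, leaving
aside the size of the reduction, already follows from their statement.
We have seen only the abstract of~\cite{GY}, and our comparisons of
proofs refer to~\cite{CFS}.

Our ingredients are classical. Arranging the copies of a variable in a
cycle is done in~\cite{GJ,Tovey} and in~\cite{CFS}. Visiting a clause
vertex by a detour comes from the textbook reduction to directed
Hamiltonian Path~\cite{Sipser}, where one has to exclude that a detour
leaves one variable and returns to another. What shortens the proof
here is that the one-in-two condition makes the copies of a variable
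agree whatever the detours do.

\subsection{Definition of the One-in-Two Matching Problem}
\label{ssec.def}

With the instance on the left and the object sought on the right, the
problem is
\[
\begin{array}{l|l}
\multicolumn{2}{l}{\textbf{One-in-Two Matching Problem:}}\\
\hline
\rule{0pt}{14pt}
W\in\{0,1\}^{N\times N},\ N \text{ even;}
 & \text{a permutation $\pi$ with $w_{v,\pi(v)}=1$ for all $v$,}\\
\text{a partition of the indices into pairs.}
 & \text{fixing exactly one index of each pair.}
\end{array}
\]
It lies in NP, with $\pi$ as certificate. As in~\cite{CFS}, our
matrices have all diagonal entries equal to~1. Such a matrix is
described by a loopless digraph on its indices, with an arc $u\to v$
whenever $u\ne v$ and $w_{uv}=1$. Writing $\pi$ as a product of cycles
and omitting its fixed points, we see that
\begin{quote}
\emph{a solution is a family of vertex-disjoint directed cycles that
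visits exactly one vertex of each pair.}
\end{quote}
Cycles of length two are allowed.

\section{Proof of linear reduction from Boolean Satisfiability}
\label{sec.sat}

We prove the following statement.
\begin{quote}
\emph{One-in-Two Matching is NP-complete. Any SAT formula with $m$
non-empty clauses and $L$ occurrences of literals can be turned, in
linear time, into an equivalent instance with at most $2L+2m\le 4L$
vertices and at most $4L$ arcs.}
\end{quote}
A clause containing a variable that occurs nowhere else can be deleted
without affecting satisfiability. Repeating this, we may suppose that
every variable occurs at least twice. (If no clause is left, the
construction gives the empty instance, which is solvable.)

\paragraph{The construction.}
Order the occurrences of each variable cyclically, and let $e^+\ne e$
be the occurrence following $e$. Let $s(e)\in\{0,1\}$ be the value of
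the variable that makes the literal at $e$ true. Take a pair of
vertices $\{(e,0),(e,1)\}$ for each occurrence $e$, and a pair
$\{c,c'\}$ for each clause $c$. An occurrence $e$ in a clause $c$
contributes four arcs:
\begin{gather}
(e,b)\longrightarrow(e^+,b)\qquad\text{for } b=0,1,
\label{eq.ring}\\
(e,s(e))\longrightarrow c\longrightarrow(e^+,s(e)).
\label{eq.detour}
\end{gather}
The arcs~\eqref{eq.ring} form one cycle for each variable $x$ and value
$b$, which we call the \emph{ring} of $x=b$. We
call~\eqref{eq.detour} the \emph{detour} of $e$. The vertices $c'$ are
isolated.

\paragraph{From an assignment to a solution.}
Given a satisfying assignment $\tau$, take the ring of $x=\tau(x)$ for
every variable $x$. In each clause choose a true occurrence $e$, and
replace the arc $(e,s(e))\to(e^+,s(e))$, which lies on one of these
rings, by the detour of $e$. Different clauses replace different arcs.
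The resulting cycles are disjoint and visit exactly one vertex of each
pair.

\paragraph{From a solution to an assignment.}
Let $e$ be an occurrence, and put $b=1-s(e)$. The arc
$(e,b)\to(e^+,b)$ is the only arc leaving its tail and the only arc
entering its head, so a solution visits both of its ends or neither.
Hence the vertices visited in the pairs of $e$ and of $e^+$ have the
same second coordinate. This coordinate is therefore the same for all
occurrences of a variable $x$; call it $\tau(x)$. Each clause vertex
$c$ is visited, because $c'$ is isolated. Its predecessor on its cycle
is $(e,s(e))$ for some occurrence $e$ in $c$, so $\tau$ satisfies $c$.

\medskip
The digraph has $2L+2m$ vertices and $4L$ arcs. The construction takes
linear time, and so do the initial deletions if one keeps a counter of
occurrences for each variable. This completes the proof.\hfill$\square$

\medskip
As an example, take the clauses $c=x\vee y$ and $d=\bar x\vee\bar y$.
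Number the occurrences $x,\bar x,y,\bar y$ from 1 to 4, and write $e_b$
for $(e,b)$. The rings are $1_b\rightleftarrows 2_b$ and
$3_b\rightleftarrows 4_b$, and the detours are
\[
1_1\to c\to 2_1,\qquad 2_0\to d\to 1_0,\qquad
3_1\to c\to 4_1,\qquad 4_0\to d\to 3_0 .
\]
The assignment $x=1$, $y=0$ gives the permutation
$(1_1\ c\ 2_1)(3_0\ 4_0\ d)$, whose fixed points are
$1_0,2_0,3_1,4_1,c',d'$.

\section{Proof of linear reduction to 3-Dimensional Matching}
\label{sec.3dm}

In 3-Dimensional Matching (3DM) we are given
$T\subseteq V_1\times V_2\times V_3$, with $|V_1|=|V_2|=|V_3|$, and
seek a subset of $T$ using each element of each $V_i$ exactly once. For
completeness we recall the passage from One-in-Two Matching to 3DM,
which is that of~\cite{CFS}.

Let $V$ be the set of vertices, $P$ the set of pairs, and $p(v)$ the
pair containing $v$. Put $V_1=V_2=V$ and $V_3=P\times\{0,1\}$, and take
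the triples
\[
\big(v,v,(p(v),0)\big)\ \text{ for each vertex } v,
\qquad
\big(u,v,(p(u),1)\big)\ \text{ for each arc } u\to v .
\]
The first two coordinates of a 3-dimensional matching define a
permutation supported on $W$. It fixes exactly one vertex of each pair
$p$, because $(p,0)$ is used exactly once. Conversely, a solution $\pi$
fixes one vertex of $p$ and moves the other, so the triples beginning
with $(v,\pi(v))$ use each of $(p,0)$ and $(p,1)$ once.

With section~\ref{sec.sat}, this reduces SAT to 3DM with
$|V_i|\le 2L+2m$ and $|T|\le 6L+2m$.

\section{Encoding of NAE clauses and of other variants}
\label{sec.more}

The variants below are also considered in~\cite{CFS}. For the first two
we use the usual splitting of a vertex. To \emph{attach} an isolated
vertex $z$ to a vertex $v$, transfer to $z$ all arcs leaving $v$, and
add the arc $v\to z$. The cycles of the new digraph are those of the
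old one, with $z$ inserted after $v$. In particular, $z$ is visited
exactly when $v$ is.

\subsection{NAE clauses}

A not-all-equal (NAE) clause requires both a true and a false literal.
It amounts to two SAT clauses, so section~\ref{sec.sat} already gives a
linear reduction. Making use of the isolated vertices, we also obtain
the dimension found in~\cite{CFS}:
\begin{quote}
\emph{Any NAE-SAT formula with $m$ non-empty clauses and $L$
occurrences of literals reduces to an instance with at most $4L$
vertices and at most $8L-6m$ arcs.}
\end{quote}
Remove repetitions of a literal within a clause, and delete clauses
containing two opposite literals. If a clause of length one remains,
the formula is unsatisfiable, and we output one pair with no arcs.
Otherwise delete, as before, clauses containing a variable that occurs
only once. The factor graph now has minimum degree at least two, so
each component contains a cycle. Orient one cycle in each component.
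Give each vertex on it its outgoing edge, and each other vertex the
first edge of a shortest path to it. No edge is given to both of its
ends.

Let $h_c$ be the literal on the edge given to the clause $c$. Let $c_0$
be the disjunction of the other literals of $c$, and $c_1$ the
disjunction of their negations. An assignment $\tau$ satisfies the NAE
clause $c$ exactly when it satisfies $c_{\tau(h_c)}$. The $2m$ clauses
$c_j$ have $2(L-m)$ occurrences in all. Every variable occurs in them
at least twice, thanks to the edge given to it. Their digraph from
section~\ref{sec.sat} thus has $4L$ vertices and $8(L-m)$ arcs.

Consider the families of disjoint cycles in this digraph that meet each
occurrence pair exactly once. The argument of section~\ref{sec.sat}
shows that such a family visits the ring vertices of an assignment
$\tau$, together with a set $S$ of clauses satisfied by $\tau$, and
that all such $\tau$ and $S$ arise. Now attach each $c_j'$ to a vertex
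of the ring on which $h_c$ has value $1-j$. This adds $2m$ arcs. The
pairs $\{c_j,c_j'\}$ are then all met exactly once if and only if $S$
consists of the clauses $c_{\tau(h_c)}$. So a solution exists if and
only if some $\tau$ satisfies all the NAE clauses.\hfill$\square$

\subsection{Bipartite instances}

An instance is \emph{bipartite} if its pairs can be divided into two
equal groups so that every arc goes from one group to the other. Given
any instance, add a new pair $\{\hat u,\hat v\}$ for each pair
$\{u,v\}$, and attach each $\hat v$ to $v$. Every arc now joins an old
vertex and a new one. The conditions on the new pairs repeat those on
the old ones, so the two instances are equivalent. Hence SAT and
NAE-SAT reduce linearly to Bipartite One-in-Two Matching as well.

\subsection{Weighted instances}

In One-in-Two Assignment the entries are integer costs, and the
permutation must have total cost at most a given threshold. Give cost 0
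to the arcs and cost 1 to all other entries, the diagonal included. A
permutation with at least one fixed point in each pair then costs at
least $N/2$, with equality exactly for the solutions of the matching
instance. So One-in-Two Assignment is NP-complete, and remains so if
``exactly one'' is relaxed to ``at least one''.

\section{Conclusion}
\label{sec.conc}

The whole proof of NP-completeness, with its linear bound, is in
section~\ref{sec.sat}. It rests on one observation: between consecutive
occurrences of a variable only one of the two rings carries a detour,
and the other ring transmits the truth value. Section~\ref{sec.3dm}
deduces the linear reduction to 3DM, and section~\ref{sec.more} treats
NAE clauses, bipartite instances and weights. Starting from SAT, the
sizes compare as follows.
\[
\begin{array}{l|cc}
 & \text{reference \cite{CFS}} & \text{here (at most)}\\
\hline
\rule{0pt}{13pt}
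\text{dimension of } W & 4L & 2L+2m\\
\text{non-zero off-diagonal entries} & 6L-3m & 4L\\
\text{triples in the 3DM instance} & 10L-3m & 6L+2m
\end{array}
\]
All three numbers are smaller when every clause has at least two
literals. For the variants we claim no gain in size. Our NAE-SAT
encoding has the dimension of that in~\cite{CFS} but up to $2m$ more
non-zero entries, and we double the dimension to obtain bipartite
instances, which~\cite{CFS} produces directly.

\end{document}
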